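# One Dominated Player Can Be Worth Almost √T Wins

Claude

*Autonomous unpublished manuscript*

## Abstract

In a team competition, two teams meet for $T$ rounds, and in every round they simultaneously send out players who have not played yet. Jin, Tang and Chen found that a *dominated* player, one who loses to every opponent, can help its team. They conjectured that any number of such players adds at most one expected win.

We show that a single dominated player can add $\Omega(\sqrt T/\log^{45}T)$ expected wins, for every sufficiently large $T$ and with teams of $O(T^2)$ players. For teams of polynomial size this is optimal up to a polylogarithmic factor, even in comparison with unlimited recruiting.

The effect survives when all other matches are nearly fair. Suppose that the teams have polynomial size and that the winning probabilities of the original players lie within $\varepsilon$ of $1/2$. Then the smallest $\varepsilon$ at which dominated players can add expected wins is $T^{-1/2}$, up to polylogarithmic factors.

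## 1. Introduction

We study the team competitions of Jin, Tang and Chen [1]. Two teams play $T$ matches, one after another. Before each match both teams choose an unused player, knowing all earlier choices but not the opponent's current one. A publicly known matrix gives the winning probability of every pairing. Each team maximizes its expected number of wins.

A sure loser can be useful here, because it makes the opponent spend a player while its own teammates stay available. Question 3 of [1] asks how much a team can lose by abandoning such a player. Conjecture 1 of [1] proposes that all dominated recruits together are worth at most one expected win. We consider the smallest possible recruitment and ask two questions.

1. Can a player who takes part in one match, and loses it, be worth more than one win?
2. Can it pay to send out this player when every other match is almost a fair coin flip?

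One might expect both answers to be no. A thrown match delays the team's choices by a single round, and in a nearly fair competition it costs about half a win. In fact both answers are yes. The advantage of being one round behind can be turned into profit again and again.

### 1.1 Our contributions

We first construct competitions with $O(T^2)$ players per team, and all winning probabilities within $\varepsilon$ of $1/2$, in which one dominated player adds at least
$$c\,\varepsilon\sqrt T/\log^{45}T-1/2$$
expected wins (Theorem 1). Here $c>0$ is a constant and $T$ is sufficiently large. So the conjecture for expected wins fails by a polynomial margin already for one recruit.

We then give limits, which follow from routine sampling and simulation arguments. With at most $N$ original players per team, all recruits together add $O(\varepsilon\sqrt{T\log N})$ wins. They add nothing when $\varepsilon\sqrt{T\log N}$ is below a small constant (Theorem 2). Thus the construction is nearly optimal among teams of polynomial size. If the opponent has $T$ identical players, each recruit adds at most one win to the total (Theorem 3).

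Finally, the lower bound extends to a team that may secretly discard one player (Corollary 2).

### 1.2 Motivations

Scoring by the number of wins is suggested in [1] as more reasonable than majority scoring, since it resists dominated players in a natural special case. An organizer might hope that, in general, throwing one match changes the expected score by a bounded amount. Our example shows that no such bound holds without further assumptions on the teams.

### 1.3 Related works

The closest work is [1]. Its examples show that dominated players can have positive value, and that $T-1$ of them can be better than $T-2$. We know of no earlier example in which one dominated player adds more than one expected win. We borrow from its examples the idea of pairing the two teams, so that Team 2 answers a used player by spending that player's partner. Our upper bound uses its uniformly random order.

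Tang, Shoham and Lin [2] design rules for competitions whose line-ups are fixed in advance. Aziz, Gan, Lisowski and Pourmiri [3] compute near-optimal replies to a known line-up. In alternating-move games, the value of waiting is studied through zugzwang [4] and pass moves [5].

Our other tools are standard: Hadamard matrices, concentration inequalities [6], the random coding argument for list decoding [7], and randomized rounding and sampling of strategies [8, 9].

## 2. The model

Team 1 has $m\ge T$ players and Team 2 has $n\ge T$ players. Player $a$ of Team 1 beats player $B$ of Team 2 with probability $P(a,B)$. We use the utility $U_E$ of [1], which is the number of wins minus $T/2$. The expected number of wins is the expected sum of the entries of $P$ that are played, so strategies may ignore match results.

**Definition 1.** A *recruit* is an additional player of Team 1 whose row is zero. We write $W_d$ for Team 1's expected number of wins under optimal play when it has $d$ recruits.

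Clearly $W_d\ge W_0$. We call $P$ *$\varepsilon$-fair* if its entries lie in $[\frac12-\varepsilon,\frac12+\varepsilon]$. This condition does not apply to recruits. Every matrix is $\frac12$-fair.

We use two bounds on the probability that a sum deviates from its mean by more than $\lambda$.

- **Hoeffding [6].** For $k$ terms in $[-1,1]$, independent or sampled without replacement, it is at most $2\exp(-\lambda^2/(2k))$.
- **Bernstein.** For independent terms, each within $1$ of its mean and with total variance at most $V$, it is at most $2\exp(-\lambda^2/(2V+2\lambda/3))$.

## 3. The power of one dominated player

**Question 1.** How large can $W_1-W_0$ be?

**Theorem 1.** *There are constants $c>0$ and $T_0$ such that, for all $T\ge T_0$ and $0<\varepsilon\le\frac12$, some $\varepsilon$-fair competition with $m,n\le 60T^2$ satisfies*
$$W_1-W_0\ \ge\ \frac{c\,\varepsilon\sqrt T}{\log^{45}T}-\frac12 .$$

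The idea is as follows. Every player of Team 1 has a personal *guard* in Team 2, and Team 2 has one extra player. Team 2 can therefore spend a guard only after its ward has played. One thrown match destroys this slack, and Team 2 must then expose an unused player.

Team 1 spells out the exposed player's address through the order in which it uses its other players, and collects a bonus. Eventually this consumes the exposed player. That releases no guard, so Team 2 must expose another player. Up to logarithmic factors, each bonus is worth $\varepsilon/\sqrt T$ wins and the cycle repeats $T$ times.

Subsection 3.1 gives three lemmas and Subsection 3.2 gives the example. Subsections 3.3 and 3.4 analyze it without and with the recruit. Throughout this section $T$ is sufficiently large, and
$$L=\lceil\log_2T\rceil+1,\qquad K=L^5,\qquad R=L^{20},\qquad \Lambda=L^3R\sqrt T .$$
Note that $\sum_{i=1}^T 1/i\le L$.

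### 3.1 Three lemmas

**Lemma 1.** *For every $D\ge1$ there is a set $\mathcal H\subseteq\{\pm1\}^D$, closed under negation and of size at most $4D$, such that every $u\in\mathbb R^D$ can be written as $u=\sum_{h\in\mathcal H}\alpha_hh$ with $\alpha_h\ge0$ and $\sum_h\alpha_h\le\|u\|_2$.*

*Proof.* Take a Sylvester–Hadamard matrix of order $D'\in[D,2D)$ and pad $u$ with zeros. The coefficients of $u$ in the basis of rows have sum of squares $\|u\|_2^2/D'$. By Cauchy–Schwarz, their absolute values sum to at most $\|u\|_2$. Let $\mathcal H$ consist of the rows and their negatives, cut to the first $D$ coordinates. ∎

**Lemma 2.** *For $q\le28T^2$ there are $c_1,\dots,c_q\in\{\pm1\}^R$ such that every $y\in\{\pm1\}^R$ satisfies $|\langle c_i,y\rangle|>L^{11}$ for at most $R$ indices $i$.*

*Proof.* Choose the vectors independently and uniformly. For fixed $y$, each index satisfies the inequality with probability at most $2e^{-L^2/2}\le1/(4q)$. So $R$ or more indices satisfy it with probability at most $4^{-R}$. Take a union bound over the $2^R$ vectors $y$. ∎

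Consider an ordering of $1,\dots,\ell$. An *inversion* is a pair $t<s$ in which $s$ comes before $t$. Its weight is $1/(s-t)$. A *jump* occurs when $t$ is immediately followed by some $t'\ne t+1$.

**Lemma 3.** *The number of jumps is at most four times the total weight of the inversions.*

*Proof.* Consider a jump from $t$ to $t'$. Any number strictly between $t$ and $t'$ comes before both or after both, so it forms an inversion with one of them.

If $t'>t+1$, this gives $t'-t-1$ inversions, each of weight at least $1/(t'-t-1)$. If $t'<t$, we also count the pair itself and get $t-t'$ inversions, each of weight at least $1/(t-t')$.

So the inversions involving $t$ or $t'$ have total weight at least $1$. Each number belongs to at most two jumps, so each inversion is counted at most four times. ∎

### 3.2 The example

**Example 1.** Team 1 consists of *core players* and *reserves*. Each player $a$ has an address $c_a$ and an affine function $f_a$.

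**Core players.** These are arranged in chains. The *first register* consists of $L$ chains of length $\lceil T/(2L)\rceil$. The *second register* consists of $R$ chains of length $\lceil T/(2R)\rceil$. The player in position $t$ of chain $r$ is written $(r,t)$ and has *sign* $(-1)^t$.

The number of core players is between $T$ and $T+L+R\le 2^L$. Give them distinct addresses $c_b\in\{\pm1\}^L$.

The affine functions take an argument $u=(v,y)\in\mathbb R^D$, where $D\le2T$. There is a coordinate $v_b$ for each core player $b$ and a coordinate $y_r$ for each chain $r$. We split $y=(y',y'')$ by register. Let $\mathcal C$ be the box in which all $v_b\in[0,1]$ and all $y_r\in[-1,1]$. For $b=(r,t)$, set
$$f_b(u)=8\sum_{s>t}\frac{1-v_{(r,s)}}{s-t}+\bigl(1-(-1)^ty_r\bigr)+Kv_b. \tag{1}$$
Every term of (1) is nonnegative on $\mathcal C$.

**Reserves.** These come in types, and each type has an affine function $\psi$. Let $\mathcal H$ be as in Lemma 1.

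| Kind | One type for each | $\psi(u)$ |
|---|---|---|
| Balancer | function $\varphi$ of the form $v_b$, $1-v_b$ or $(1\pm y_r)/2$ | $-\frac R2\varphi(u)$ |
| Proxy | core player $b$ | $L^{12}(\langle c_b,y'\rangle-L+1-v_b)$ |
| Token | vector $h\in\mathcal H$ | $-R/2$ |

There are at most $14T$ types. Each type has $4T$ players, grouped into $2T$ pairs. Assign to each pair its own vector from Lemma 2. One member has this vector as its address, and the other has its negative. For a reserve $z$ whose type has function $\psi$, set
$$f_z(u)=\psi(u)+\bigl(\langle c_z,y''\rangle-L^{11}\bigr). \tag{2}$$

**Team 2.** There is a guard $B_a$ for each core player or reserve $a$, and one extra player $B_0$. Each player $B$ has a point $p(B)\in\mathbb R^D$. The guard of a token of type $h$ has point $\Lambda h$. All other points are $0$.

**Scores.** Define
$$\operatorname{pen}(a,B)=\begin{cases}\Lambda R&\text{if $a$ is a reserve and }B=B_a,\\ R/4&\text{if $a$ is a proxy of $b$ and }B=B_b,\\0&\text{otherwise.}\end{cases}$$
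The *score* of a match is $Q(a,B)=f_a(p(B))-\operatorname{pen}(a,B)$. The coefficients of each $f_a$, including the constant term, have absolute sum at most $3R$. Hence $|Q|\le4\Lambda R$, and
$$P(a,B)=\frac12+\frac{\varepsilon\,Q(a,B)}{4\Lambda R}$$
is $\varepsilon$-fair. The team sizes satisfy $4T^2\le m<n\le60T^2$. This completes the example.

Let
$$\Phi=8\sum_r\ \sum_{t<s}\frac1{s-t},$$
where the inner sum is over pairs of positions in chain $r$. Theorem 1 rests on two claims.

- **C1.** Without recruits, Team 2 can hold the expected total score to at most $\Phi+O(T/L^3)$.
- **C2.** By using a recruit in round 1, Team 1 can guarantee an expected total score of at least $\Phi+\Omega(T/L^2)$ in the remaining rounds.

*Proof of Theorem 1.* The thrown round forfeits the baseline of $1/2$. So C1 and C2 give
$$W_1-W_0\ge\frac{\varepsilon}{4\Lambda R}\,\Omega(T/L^2)-\frac12 .$$
It remains to substitute $\Lambda R=L^{43}\sqrt T$. ∎

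An unused core player or reserve is *covered* if its guard is unused, and *exposed* otherwise.

### 3.3 Without the dominated player

*Proof of C1.* A *spare* is an unused player of Team 2 that is either $B_0$ or the guard of a used player. Team 2 always has one more unused player than Team 1, so a spare always exists.

A *fresh guard of type $h$* is the guard of a covered token of type $h$. One always exists, since there are $4T$ tokens of each type.

**The strategy.** Before each round, Team 2 defines a point $u\in\mathcal C$. It sets $v_b=0$ if $b$ is covered and $v_b=1$ otherwise. It sets $y_r=(-1)^{t+1}$, where $t$ is the position most recently used in chain $r$, with $t=0$ if there is none.

Write $u=\sum_h\alpha_hh$ as in Lemma 1. Team 2 assigns probability in four steps. Assignments to the same player add up.

1. For each $h$, put $\alpha_h/\Lambda$ on a fresh guard of type $h$.
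2. For each covered reserve $z$ with $\langle c_z,y''\rangle>L^{11}$, put $1/\Lambda$ on $B_z$. If $z$ is a token of type $h$, also put $1/\Lambda$ on a fresh guard of type $-h$.
3. If a covered core player $b$ has $c_b=y'$, put $4L^{-8}$ on $B_b$.
4. Put the remaining probability on a spare. If that spare has point $\Lambda h$, instead split the remainder equally between it and a fresh guard of type $-h$.

By Lemmas 1 and 2, steps 1 and 2 use probability at most
$$\frac{\sqrt{2T}+2R}{\Lambda}\le\frac{2}{L^3R}. \tag{3}$$
Step 3 applies to at most one player, so the distribution is well defined. Its mean point is exactly $u$. Since $f_a$ is affine, the expected score of $a$ is $f_a(u)$ minus its expected penalty.

**Scores of reserves.** A balancer has $\psi(u)\le0$. A proxy of $b$ also has $\psi(u)\le0$, unless $b$ is covered and $c_b=y'$. In that case $\psi(u)=L^{12}$, which the expected penalty from step 3 cancels. A token has $\psi(u)=-R/2$.

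The bracket in (2) is always at most $R$. If it is positive and $z$ is covered, step 2 imposes an expected penalty of $R$. The expected scores therefore have the following upper bounds.

| | Covered | Exposed |
|---|---|---|
| Balancer or proxy | $0$ | $R$ |
| Token | $-R/2$ | $R/2$ |

Each exposed reserve is used at most once. By (3), those exposed through steps 1 and 2 contribute at most $2T/L^3$ in expectation.

Every other exposed reserve is a token whose guard was drawn as the fresh guard in step 4. Because of the equal split, the expected number of these draws equals the expected number of draws of a spare with nonzero point. Each such spare guards a different token, and that token was covered when it was used. So the gains of $R/2$ from these exposed tokens are offset in expectation by the losses of $R/2$ from covered tokens.

In total, the reserves contribute at most $2T/L^3$.

**Scores of core players.** By (1), the expected score of $b=(r,t)$ is at most
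$$8\sum_{s>t:\ (r,s)\text{ unused}}\frac1{s-t}\ +\ 2\cdot\mathbf 1\bigl[y_r\ne(-1)^t\bigr]\ +\ K\cdot\mathbf 1[b\text{ is exposed}].$$
Core players become exposed only through step 3. So the last terms contribute at most $4KTL^{-8}=4T/L^3$ in expectation.

For the other terms, list each chain in order of use and append its unused players arbitrarily. Let $I$ be the total inversion weight of these lists. The first terms sum to at most $\Phi-8I$. A second term is nonzero only at a jump or at the first use of a chain. By Lemma 3, the second terms sum to at most $8I+2(L+R)$.

Adding all contributions gives $\Phi+O(T/L^3)$. ∎

### 3.4 With the dominated player

Team 1 uses the recruit in round 1. The next $T_1=\lfloor T/(4L)\rfloor$ rounds form the *main stage*.

**Targets and heads.** At the start of a main-stage round, if Team 1 has no target and some player is exposed, it picks an exposed player as its *target*. That player remains the target until it is used.

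A core player is *active* if it is unused and is not the target. An inactive player never becomes active again. The *head* of a chain is its first active player, and a chain without active players is *empty*.

During the main stage at most $T_1$ core players are inactive. So no chain of the first register is empty, and at most $R/L$ chains of the second are. In every later round some chain is nonempty, because at most $T-1$ core players are inactive.

The *target's register* is the first register for a core target and the second for a reserve target. A nonempty chain of this register is *wrong* if the sign of its head differs from the corresponding entry of the target's address.

**Kinds of rounds.** In each round Team 1 chooses a set $S$ of chains.

| Round | Condition | $S$ |
|---|---|---|
| Searching | main stage, no target | the first register |
| Steering | main stage, a target, some wrong chain | one wrong chain |
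| Cashing | main stage, a target, no wrong chain | the nonempty chains of the target's register |
| Closing | after the main stage | one nonempty chain |

**Weights.** Team 1 assigns weights and draws a player with probability proportional to weight.

To put weight on a *type* means to spread it evenly over those pairs of the type whose members are both unused and different from the target. At least $T$ such pairs remain. Opposite addresses cancel, so the average of $f_z$ over these players is $\psi-L^{11}$.

1. For each $r\in S$ with head $(r,t)$, put weight $1$ on the head. Put weight $8/(K(s-t))$ on each active $(r,s)$ with $s>t$.
2. In a cashing round with a reserve target, put weight $1$ on the target. In a cashing round with a core target $b$, put weight $1/K$ on $b$ and weight $L^{-12}$ on the proxy type of $b$.
3. Let $F$ be the weighted sum of the functions $f_a$ so far. Treating each coordinate according to the sign of its coefficient, write
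$$F=\min_{\mathcal C}F+\sum_\varphi\mu_\varphi\varphi,\qquad \mu_\varphi\ge0,\qquad\sum_\varphi\mu_\varphi=\max_{\mathcal C}F-\min_{\mathcal C}F .$$
Here $\varphi$ ranges over the functions that index balancer types. Put weight $2\mu_\varphi/R$ on balancer type $\varphi$.

Let $Z$ be the total weight. For a chain $r$ with head $(r,t)$, let
$$\rho_r=8\sum_{s>t:\ (r,s)\text{ active}}\frac1{s-t}.$$

**Lemma 4.** *In each round after the first, Team 1 draws a player other than a head with probability $O(L^{-4})$. Against any unused opponent, its expected score is at least*
$$\frac1Z\sum_{r\in S}\rho_r+\frac{\mathbf 1[\text{cashing round}]}{4L}-O(L^{-4}).$$

*Proof.* Step 1 puts weight at most $8L/K=8L^{-4}$ behind each head. Each core function varies by $O(K)$ on $\mathcal C$. The terms from step 2 vary by $O(R)$ for a reserve target and by $O(L)$ for a core target, which is $O(|S|)$ in both cases.

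Hence $\sum_\varphi\mu_\varphi=O(K|S|)$, and step 3 uses weight $O(|S|L^{-15})$. Step 2 uses weight $O(|S|L^{-4})$. So the players other than heads have total weight $O(|S|L^{-4})$. This proves the first assertion and gives $|S|\le Z\le2|S|$.

After step 3, the weighted sum of the functions $f_a$ is **constant on all of $\mathbb R^D$**. Its value is
$$\min_{\mathcal C}F-\frac{2L^{11}}R\sum_\varphi\mu_\varphi=\min_{\mathcal C}F-O(|S|L^{-4}). \tag{4}$$
So the opponent's choice matters only through penalties.

A player who gets weight through a type is drawn with probability at most $1/T$. Its own guard thus causes an expected penalty of at most $\Lambda R/T\le L^{-4}$. The target's guard is already used, so it penalizes neither the target nor the target's proxies. The only other possible penalty is $R/4$, on a target that is itself a proxy. Let $\pi=R/4$ in a cashing round with a proxy target, and $\pi=0$ otherwise. By (4), it suffices to prove that on $\mathcal C$
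$$F-\pi\ \ge\ \sum_{r\in S}\rho_r+\frac{|S|}{2L}\,\mathbf 1[\text{cashing round}]. \tag{5}$$

On $\mathcal C$ we have $f_b\ge Kv_b$. So in step 1, the weight on an active $(r,s)$ makes up for the term $-8v_{(r,s)}/(s-t)$ in the head's function. Chain $r$ therefore contributes at least
$$\rho_r+\bigl(1-(-1)^ty_r\bigr)\ge\rho_r .$$
This proves (5) outside cashing rounds. In a cashing round there are two cases.

*Case 1: the target is a core player $b$.* The signs of the heads spell $c_b$, and $|S|=L$. Hence
$$F-\sum_{r\in S}\rho_r\ \ge\ \bigl(L-\langle c_b,y'\rangle\bigr)+v_b+\bigl(\langle c_b,y'\rangle-L+1-v_b\bigr)-\frac1L\ \ge\ \frac12 .$$

*Case 2: the target is a reserve $z$.* Its type satisfies $\psi-\pi\ge-R/2$ on $\mathcal C$; for a proxy this follows from $\psi\ge-2L^{13}$. The signs of the heads agree with $c_z$, and at most $R/L$ chains are empty. Hence
$$F-\pi-\sum_{r\in S}\rho_r\ \ge\ |S|-(R-|S|)-\frac R2-L^{11}\ \ge\ \frac R4 .$$

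Both bounds imply (5). ∎

Let $N_{\rm off}$ count the rounds after the first in which a player other than a head is drawn. Lemma 4 gives $\mathbb E N_{\rm off}=O(T/L^4)$.

**Lemma 5.** *Against any strategy of Team 2, the expected number of cashing rounds is at least $T/(20L)$.*

*Proof.* Write $T_1=N_{\rm search}+N_{\rm steer}+N_{\rm cash}$, according to the kind of round. A target is never a head, and every target except possibly the last gets used. So there are at most $N_{\rm off}+1$ targets. Likewise, at most $N_{\rm off}+1$ core players become inactive other than by being drawn as heads.

*Searching rounds.* Here we use the thrown match. After round 1, the two teams have equally many unused players. In a searching round nobody is exposed, so every unused player of Team 2 is the guard of an unused player.

Whichever guard $B_a$ is chosen, Team 1 draws $a$ with probability at most $1/L$. Otherwise $a$ becomes exposed, and a target is picked in the next round unless the main stage has ended. Therefore
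$$\mathbb EN_{\rm search}\le2(\mathbb EN_{\rm off}+2).$$

*Changes of target.* Let $M$ be the sum, over all targets, of the number of chains in the target's register. A target can be drawn only in a cashing round, and then with probability at most $1/|S|$. Its register has at most $2|S|$ chains. Allowing for one target that is never drawn,
$$\mathbb EM\le2\,\mathbb EN_{\rm cash}+R .$$

*Steering rounds.* Track the number of wrong chains, taken as $0$ when there is no target. Choosing targets raises it by at most $M$ in total. A cashing round raises it by at most one, and a steering round never raises it.

Signs alternate along a chain, so a steering round lowers this number by one, with two exceptions. Either the head is not drawn, or the player immediately behind the head is already inactive. In the second case that player became inactive without being a head, and it causes this exception only once. Thus
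$$N_{\rm steer}\le M+N_{\rm cash}+2N_{\rm off}+1 .$$

Together these bounds give $T_1\le4\,\mathbb EN_{\rm cash}+O(T/L^4)$, and the lemma follows. ∎

*Proof of C2.* Record $\rho_r$ whenever the head of chain $r$ is drawn. The first term in Lemma 4 is the expected amount recorded in that round.

Suppose that $t<s$ and both $(r,t)$ and $(r,s)$ are drawn as heads. Then $(r,s)$ is active when $(r,t)$ is drawn, so the term $8/(s-t)$ of $\Phi$ is recorded. At most $N_{\rm off}+L+R+1$ core players are never drawn as heads. Each appears in terms of $\Phi$ totalling at most $16L$. The expected recorded total is therefore at least $\Phi-O(T/L^3)$.

By Lemmas 4 and 5, the expected total score is at least
$$\Phi+\frac{T}{80L^2}-O(T/L^3). \qquad\blacksquare$$

## 4. Limits on the gain

**Question 2.** Can more recruits, or a different example, do much better?

### 4.1 Teams of bounded size

**Theorem 2.** *There are constants $C,c'>0$ with the following property. Let $P$ be $\varepsilon$-fair and let $N=\max\{m,n,2\}$. For every $d$:*

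1. *$W_d-W_0\le C\varepsilon\sqrt{T\log N}$.*
2. *If $\varepsilon\le c'/\sqrt{T\log N}$, then $W_d=W_0$.*

We compare the competition with a one-shot game. Let
$$W^*=\max_x\min_y\ x^{\mathsf T}Py/T,$$
where $x\in[0,1]^m$ and $y\in[0,1]^n$ each have coordinate sum $T$. By the minimax theorem, the maximum and minimum may be exchanged.

**Lemma 6.** *If $P$ is $\varepsilon$-fair, then $|W_d-W^*|=O(\varepsilon\sqrt{T\log N})$ for every $d\ge0$.*

*Proof.* Both values lie within $\varepsilon T$ of $T/2$, so we may assume $\log N\le T$.

Take an optimal $y$, and select each column $j$ independently with probability $y_j$. Apply Bernstein's inequality to the number of selected columns and to each row of the matrix $(P-\frac12)/\varepsilon$. With positive probability, all these sums are within $O(\sqrt{T\log N})$ of their means. By adding or removing that many columns, we obtain a set of exactly $T$ columns over which every row $i$ has average
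$$(Py)_i/T+O\bigl(\varepsilon\sqrt{\log N/T}\bigr).$$

Team 2 uses these columns in uniformly random order. When $k$ remain, they form a uniform $k$-subset. By Hoeffding's inequality and a union bound, the largest change in any row average has expectation $O(\varepsilon\sqrt{\log N/k})$. Summing over $k$, Team 1's expected number of wins is at most
$$\mathbb E\sum_{\text{original rows }i\text{ used}}(Py)_i/T+O\bigl(\varepsilon\sqrt{T\log N}\bigr).$$
At most $T$ distinct original rows are used, and $Py\ge0$, so the sum is at most $W^*$.

Exchanging the teams in the game without recruits gives the lower bound for $W_0$, and hence for $W_d$. ∎

*Proof of Theorem 2.* Part 1 follows from Lemma 6.

For part 2, let $W(X,Y,k)$ be the value without recruits when the unused players are $X,Y$ and $k$ rounds remain. If $|X|>k$, deleting a row changes the one-shot value by at most $2\varepsilon$. Indeed, its weight is at most $1$ and can be moved to other rows. So Lemma 6 gives, for small enough $c'$ and every $a\in X$,
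$$W(X,Y,k)-W(X-a,Y,k)\le\tfrac12-\varepsilon. \tag{6}$$

Assume by induction that recruits do not change the value when $k$ rounds remain. With $k+1$ rounds remaining, a recruit yields $W(X,Y-B,k)$ against $B$. Any $a\in X$ yields $P(a,B)+W(X-a,Y-B,k)$, which is at least as large by (6). So recruits do not change the value with $k+1$ rounds remaining either. ∎

**Corollary 1.** *Fix $\kappa\ge3$ and consider teams of at most $T^\kappa$ original players. As $T\to\infty$:*

1. *The largest possible gain in expected wins is $T^{1/2+o(1)}$, both for one recruit and for arbitrarily many.*
2. *The infimum of the $\varepsilon$ for which recruits help in some $\varepsilon$-fair competition is $T^{-1/2+o(1)}$.*

### 4.2 Opponents with interchangeable players

Example 1 gives every guard an individual job. The next result shows that some such feature is necessary.

**Theorem 3.** *If Team 2 has $T$ players with identical columns, then $W_d-W_0\le d$.*

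*Proof.* Call these players clones. Team 2 simulates an optimal behavioral strategy for the game without recruits. It erases from the simulation every round in which a recruit appears. Whenever the simulation calls for a clone, or for a player already used in the real game, Team 2 sends an unused clone.

Each draw of the simulation is independent of Team 1's current choice, given the past. So the retained rounds form an initial part of a legitimate play against the optimal strategy. Their simulated winning probabilities sum to at most $W_0$ in expectation.

A retained round uses a different column in reality only if the player called for was spent in an erased round. There are at most $d$ such players. Each is called at most once in the retained rounds and costs at most one win. ∎

## 5. Discarding one player

Section 5 of [1] considers *discarding*. Team 1 concedes a round and gives up one of its own players without revealing which.

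**Corollary 2.** *In the competitions constructed for Theorem 1, the right to discard once adds at least $c\,\varepsilon\sqrt T/\log^{45}T-3/2$ expected wins.*

*Proof.* In round 1, Team 1 discards a uniformly random player. It then follows the strategy of C2 as though that player were still available. If the strategy calls for the discarded player, Team 1 continues arbitrarily.

Compare this with the imaginary play in which the discarded player does remain available. That play is independent of the player's identity, so it calls for the player with probability at most $T/m$. The two plays agree otherwise. Their expected numbers of wins therefore differ by at most $T^2/m\le1$. ∎

## 6. Conclusions

One lost match can be worth $T^{1/2-o(1)}$ expected wins. For teams of polynomial size, no number of dominated players improves the exponent.

The example is asymptotic. Its threshold $T_0$ is enormous, and we have not optimized the power of the logarithm. It uses fractional winning probabilities and many redundant players on both sides. We also do not address the part of Conjecture 1 in [1] that concerns majority scoring.

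Two questions remain. Can one recruit have unbounded value when both teams have $O(T)$ players? Can it be worth much more than $\sqrt T$ wins when the teams are exponentially large?
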